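# Cubic and higher-degree circular regression with normal error-in-covariate: a subpolynomial minimax rate for nearly normal designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how far the logarithmic rate of deconvolution estimators of a circular regression function can be improved when the function is known up to finitely many parameters. The mean direction is a polynomial of degree $d\ge3$, the measurement error is normal with known variance, and the covariate density is unknown but uniformly close in ratio to a given normal density. For a known von Mises or wrapped Cauchy angular error, the minimax risk is
$$\exp\{-(\kappa+o(1))(\log n)^{d/(2d-2)}\},$$
with an explicit constant $\kappa$. This holds over any compact convex family of such polynomials that has more than one member and whose intercepts differ by at most $\pi$. No polynomial rate is attainable, even if the intercept is the only unknown coefficient. For polynomials without real critical points, the same formula holds with no angular error at all. The lower bound also applies to estimating the cosine loss of one fixed curve.

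**MSC subject classifications:** Primary 62C20; secondary 62H11, 62J02.

**Keywords and phrases:** Deconvolution, Hermite functions, measurement error, minimax lower bound.

## 1. Introduction

Wind directions, animal headings and signal phases are recorded only up to whole turns. A regression curve for such a response may go around the circle many times, and the data do not show on which turn an observation was made.

Parametric circular regression goes back to Gould [9], whose mean direction is linear in the regressors modulo $2\pi$. Fisher and Lee [8] used link functions that prevent repeated winding, and Di Marzio et al. [5] developed local polynomial estimators. For an error-prone covariate, nonparametric estimators were given by Di Marzio et al. [4], Nguyen and Pham Ngoc [11], and Woolsey and Huang [16]. Under normal measurement error, the bias and variance bounds in [16] give an error of order $1/\log n$ for the deconvoluting kernel estimator.

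Logarithmic rates are unavoidable over finite-smoothness classes, as Fan and Truong [7] showed for a linear response. The usual remedy is a parametric model. With a linear response, polynomial regression is root-$n$ estimable without knowledge of the covariate density [3]. Taupin [15] and Butucea and Taupin [1] treated general parametric regression functions, obtaining the root-$n$ rate for many and slower upper bounds for others. The latter authors asked whether the root-$n$ rate is always possible.

We show that this remedy can fail for a circular response. When the regression function is a polynomial of degree at least three and the unknown covariate density is nearly normal, no power of $n$ is attainable under von Mises angular error. We also find the exact constant in the logarithm of the minimax risk. The cause is winding. In the tails of the design the curve wraps so quickly that a very small change in the covariate density can imitate a rotation of the whole curve.

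Section 2 sets up the model and Section 3 constructs two estimators. Section 4 states the lower and upper bounds and compares them with earlier results. Section 5 discusses their scope. Proofs are in the appendices.

## 2. Polynomial circular-linear regression with error-in-covariate

### 2.1. The model

We observe $n$ independent copies of $(\Theta,W)$, where
$$\Theta=\{m(X)+\epsilon\}\ (\mathrm{mod}\ 2\pi),\qquad W=X+U. \tag{1}$$
Here $U\sim N(0,\sigma_u^2)$ is independent of $(X,\epsilon)$, and $\sigma_u>0$ is known. Except in Theorem 4.2(i), $\epsilon$ is independent of $X$ and has a known law. We write $\rho_k=\mathbb E e^{ik\epsilon}$ and assume $\rho_1>0$, so that $\epsilon$ has circular mean zero.

Let $\|p\|$ be the Euclidean norm of the coefficients of a polynomial $p$. The regression function lies in a compact set $\mathcal M$ of real polynomials of degree exactly $d\ge3$, whose intercepts differ by at most $\pi$. Let $b$ be the largest modulus of a leading coefficient in $\mathcal M$.

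Let $f_0$ be the $N(0,\sigma_x^2)$ density. For an integer $s\ge0$ and $0<L<1$, let $\mathcal F(s,L)$ consist of the densities $f$ for which $\psi=f/f_0$ has $s$ continuous derivatives and
$$\max_{0\le q\le s}\|(\psi-1)^{(q)}\|_\infty\le L .$$
The reliability ratio under $f_0$ is $\lambda=\sigma_x^2/(\sigma_x^2+\sigma_u^2)$, and we put $\omega=\operatorname{arcosh}(1/\lambda)$.

In constructions and proofs we choose the unit of the covariate so that
$$\sigma_x^2\sqrt{1-\lambda^2}=1. \tag{2}$$
A change of unit alters $\|\cdot\|$ and the derivative bounds by fixed factors. It leaves $\lambda$ and the constant in (5) below unchanged.

### 2.2. Estimable moments

Let $H_0,H_1,\ldots$ be the orthonormal Hermite functions. Then $H_0,\ldots,H_N$ span
$$\mathcal E_N=\{p(x)e^{-x^2/2}:\deg p\le N\}.$$
Write $\mathbb E_0$ for expectation when $X\sim f_0$, and define $(Av)(w)=\mathbb E_0\{v(X)\mid W=w\}$. Polyanskiy and Wu [12] diagonalized this operator in their work on empirical Bayes. Appendix A derives the form we need.

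**Lemma 2.1.** *Under (2), there is $c_*>0$ such that, for bounded measurable $v$ and $j\ge0$,*
$$\mathbb E_0|Av(W)|^2=c_*\sum_{l\ge0}e^{-\omega l}\Big|\int vH_l\Big|^2,\qquad f_0(x)\,\mathbb E\{AH_j(W)\mid X=x\}=c_*e^{-\omega j}H_j(x).$$

When $\rho_k\ne0$, it follows that the moment
$$\Psi_{jk}(m,f)=\int H_j(x)e^{ikm(x)}\psi(x)\,dx$$
has the unbiased estimator
$$\hat\Psi_{jk}=\frac{e^{\omega j}}{c_*\rho_k\,n}\sum_{l=1}^ne^{ik\Theta_l}AH_j(W_l).$$
Since $\psi\le2$ on $\mathcal F(0,L)$,
$$\mathbb E|\hat\Psi_{jk}-\Psi_{jk}|^2\le\frac{2e^{\omega j}}{c_*|\rho_k|^2\,n}. \tag{3}$$

## 3. Two estimators of the regression function

### 3.1. The local cosine estimator

The first estimator deconvolves a weighted cosine criterion, much as [1] deconvolves a weighted least squares criterion. Put
$$T_0=\{\log n/(2\sigma_u^2)\}^{1/2},\qquad R_0=c_0T_0^{1/(d-1)},\qquad h^2=R_0/T_0 .$$
Here $c_0>0$ is small enough that, for large $n$, $|p'(z)|\le T_0/4$ for all $p\in\mathcal M$ and all complex $z$ with $|z|\le2R_0$.

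Let $K_p(x)=\exp\{-x^2/h^2-ip(x)\}$ and $\phi_{K_p}(t)=\int e^{itx}K_p(x)\,dx$. The local cosine estimator $\hat m_{\rm LC}$ maximizes over $p\in\mathcal M$ the criterion
$$\hat{\mathcal C}(p)=\operatorname{Re}\frac1{2\pi}\int_{-T_0}^{T_0}\phi_{K_p}(-t)\,e^{\sigma_u^2t^2/2}\,\frac1n\sum_{l=1}^ne^{i\Theta_l+itW_l}\,dt .$$
It uses neither $f_0$ nor the law of $\epsilon$.

### 3.2. The moment matching estimator

The second estimator refines the first by using higher harmonics of the response. Let $N=\lfloor\{\log n-(\log n)^{0.95}\}/\omega\rfloor$, and consider the indices $0\le j\le N$ and $|k|\le N^{0.9}$.

Fix a sequence of pairs $(p,f)\in\mathcal M\times\mathcal F(0,L)$ whose finite-dimensional images $(p,\{\Psi_{jk}(p,f)\})$ are dense among all such images. The moment matching estimator $\hat m_{\rm MM}$ is the polynomial in the first pair satisfying
$$\|p-\hat m_{\rm LC}\|\le e^{-\sqrt N},\qquad \max_{j,k}|\Psi_{jk}(p,f)-\hat\Psi_{jk}|\le2e^{-N^{0.9}}. \tag{4}$$
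If there is no such pair, set $\hat m_{\rm MM}=\hat m_{\rm LC}$.

## 4. Asymptotic analysis

### 4.1. Conditions and notations

Let $\gamma=d/(2d-2)$, which lies in $(1/2,3/4]$, and let $I_d=\int_0^{\pi/2}\sin^dt\,dt$. Define
$$\kappa=\frac{d-1}{d}\Big(\frac{2I_d}{b}\Big)^{1/(d-1)}\left\{\frac{2}{\sigma_x^2\sqrt{1-\lambda^2}\,\operatorname{arcosh}(1/\lambda)}\right\}^{\gamma}. \tag{5}$$
Fix $m_0\in\mathcal M$ whose leading coefficient has modulus $b$. The lower and upper bounds use, respectively, the following conditions.

**Condition L.** Either (a) $\epsilon$ has a positive real-analytic density on the circle, or (b) $m_0'$ has no real zero.

**Condition U.** For some $C$ and all integers $k$, $|\rho_k|\ge\exp\{-C|k|\log(2+|k|)\}$.

The von Mises law with concentration $\nu>0$ satisfies L(a) and U, since its $\rho_k$ is at least a constant times $(\nu/2)^{|k|}/|k|!$. The wrapped Cauchy law also satisfies both. The degenerate error $\epsilon=0$ satisfies U.

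### 4.2. Asymptotic results

The main result, proved in Appendix C, says that a change in the covariate density can hide any sufficiently small change in the coefficients.

**Theorem 4.1.** *Assume Condition L. Let $Q$ be a real polynomial of degree at most $d$, let $\kappa'>\kappa$, and put $\delta_n=\exp\{-\kappa'(\log n)^\gamma\}$. There are densities $f_n$, belonging to each $\mathcal F(s,L)$ for all large $n$, such that the total variation distance between the laws of the sample under*
$$(m,f_X)=(m_0+\delta_nQ,\ f_0)\qquad\text{and}\qquad(m,f_X)=(m_0,\ f_n)$$
*tends to zero.*

Appendices D and E give the upper bounds.

**Theorem 4.2.**

*(i) Let $\epsilon$ have an unknown law, possibly depending on $X$, with $\mathbb E(e^{i\epsilon}\mid X)=\rho(X)\ge0$. Suppose $\rho f_X$ exceeds a fixed positive constant on a fixed neighborhood of zero. Then, for some $c>0$ and all large $n$, uniformly over these distributions and $m\in\mathcal M$,*
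$$\mathbb P\big[\|\hat m_{\rm LC}-m\|>\exp\{-c(\log n)^\gamma\}\big]\le n^{-1/9}.$$

*(ii) Under Condition U,*
$$\sup_{m\in\mathcal M,\ f_X\in\mathcal F(0,L)}\mathbb E\|\hat m_{\rm MM}-m\|\le\exp\{-(\kappa-o(1))(\log n)^\gamma\}.$$

**Corollary 4.3.** *If $\mathcal M$ is convex with more than one element, and Conditions L and U hold, then for every $s$ and $L$,*
$$\inf_{\hat m}\ \sup_{m\in\mathcal M,\ f_X\in\mathcal F(s,L)}\mathbb E\|\hat m-m\|=\exp\{-(\kappa+o(1))(\log n)^\gamma\}.$$

For the lower bound, take $Q=p-m_0$ with $p\in\mathcal M\setminus\{m_0\}$ in Theorem 4.1. Le Cam's two-point inequality gives risk at least $\delta_n\|Q\|/4$ for large $n$, and we let $\kappa'\downarrow\kappa$.

For example, take the $N(0,4)$ reference design, the reliability ratio $0.8$ and the von Mises error used in the simulations of [16]. Let
$$m(x)=\beta+x+x^3,\qquad|\beta|\le1. \tag{6}$$
The minimax error for the single angle $\beta$ is $\exp\{-(\kappa+o(1))(\log n)^{3/4}\}$ with $\kappa\approx0.88$. This expression stays the same if the angular error is removed.

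The exponent has a simple informal explanation. The data resolve frequencies in $x$ up to $T\asymp\sqrt{\log n}$. The covariate values that share a given mean direction have density $|m'(x)|/(2\pi)$, which exceeds the sampling density $T/\pi$ beyond a radius $r\asymp T^{1/(d-1)}$. Mass placed on these outer turns can imitate mass near the origin. The price is that of interpolating across a gap of width $2r$, which is exponential in $Tr\asymp(\log n)^\gamma$.

### 4.3. Comparisons with existing results

Theorem 4.2(i) shows that a polynomial specification improves the order $1/\log n$ in [16] beyond every power of $\log n$, with the angular error still unspecified. Under von Mises error, Theorem 4.1 shows that no polynomial rate holds over $\mathcal F(s,L)$ for any class of regression functions containing the small rotations of one cubic.

Both the wrapping and the unknown design matter. Without wrapping, polynomial regression is root-$n$ estimable [3]. If $f_X$ is known, then $\mathbb Ee^{i\Theta+itW}$ in model (6) is $e^{i\beta}$ times a known quantity that is nonzero for some $t$. Hence $\beta$ is root-$n$ estimable in that case too.

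Woolsey and Huang [16] use the complex error device of Stefanski [14] to estimate the cosine loss when it is entire in the covariate, and they suggest improving that estimate. Theorem 4.1 limits what is possible. In model (6), the fixed curve $\bar m(x)=\pi/2+x+x^3$ has an entire loss, with mean
$$\mathbb E[1-\cos\{\Theta-\bar m(X)\}]=1-\rho_1\sin\beta .$$
No estimator of this number converges at a polynomial rate uniformly over $|\beta|\le1$ and $\mathcal F(s,L)$. In particular, no corrected loss based on $(\Theta,W)$, randomized or not, is unbiased with variance bounded over the model.

Theorem 4.1 also applies to a linear response $Y=\sin(\beta+X+X^3)+\xi$ with independent noise $\xi$, because such data can be generated from (1) and (6) with $\epsilon=0$. This bounded entire regression function therefore admits no polynomial rate. It gives a negative answer to the question in [1].

## 5. Discussion

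Under the conditions of Corollary 4.3, the leading term of the log risk depends only on the degree, the leading coefficient, the design variance and the reliability ratio. It is unaffected by the smoothness of the design, the number of unknown coefficients and the concentration of the angular error.

The lower bound uses moment matching, as in [10, 2], but matches the moments separately at every response angle. Both sharp bounds rest on one measure whose density is limited by that of the available points. This idea comes from the constrained equilibrium problems of Rakhmanov [13] and Dragnev and Saff [6]. We construct the measure explicitly and need no theorem from that theory.

The lower bound needs design mass in both tails, and it does not cover bounded designs or degrees below three. The results determine the logarithm of the risk to first order, and the $o(1)$ terms may decay slowly. The estimator $\hat m_{\rm MM}$ serves to prove attainability, and we make no claim about its computational cost.

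## Appendix A: Proof of Lemma 2.1

Multiplication by $x$ and differentiation map $\mathcal E_N$ into $\mathcal E_{N+1}$ with $L^2$ norm at most $\sqrt{2N+2}$. By the Cauchy–Schwarz inequality, for fixed $p$ and $q$,
$$\|(1+|x|)^pG^{(q)}\|_1\le C(N+1)^C\|G\|_2,\qquad G\in\mathcal E_N. \tag{A.1}$$

Under $f_0$, let $X'$ be a conditionally independent copy of $X$ given $W$. Then $(X,X')$ is bivariate normal with variances $\sigma_x^2$ and correlation $\lambda$. Since $\tanh(\omega/2)=\{(1-\lambda)/(1+\lambda)\}^{1/2}$, (2) shows that its density is proportional to
$$\exp\{-\tanh(\omega/2)(x+y)^2/4-\coth(\omega/2)(x-y)^2/4\}.$$
By Mehler's formula, this density equals $c_*\sum_je^{-\omega j}H_j(x)H_j(y)$ for some $c_*>0$. Now
$$\mathbb E_0|Av(W)|^2=\mathbb E_0\{v(X)\overline{v(X')}\},\qquad \mathbb E\{AH_j(W)\mid X\}=\mathbb E_0\{H_j(X')\mid X\}.$$
Both assertions follow by termwise integration, which (A.1) justifies. ∎

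## Appendix B: Notations and important results

Constants $c,C>0$ may depend on fixed parameters and on orders of derivatives, but not on $n$ or $N$, which are taken large. For a fixed $a>0$, put
$$T=\sqrt{2N},\qquad r=(T/a)^{1/(d-1)},\qquad D=\frac{d-1}{d}Tr=\frac{d-1}{d}a^{-1/(d-1)}(2N)^\gamma .$$
As $d\ge3$, we have $T/r\ge c\sqrt T$, and both $r^2$ and $T$ are $o(D)$. If $a=b/(2I_d)$ and $N\sim(\log n)/\omega$, then $D\sim\kappa(\log n)^\gamma$.

**Lemma B.1.** *There are an even measure $\mu$ of mass $N$, supported in $\{x^2\le T^2+r^2\}$, and a constant $u_0$, for which the density $\mu'$ and the function*
$$u(x)=\int\log|x-t|\,d\mu(t)-x^2/2-u_0$$
*have the following properties.*

1. *$\mu'(x)\le adI_d|x|^{d-1}/\pi$ for all $x$. For $|x|\le r$, $\mu'(x)$ is at least $(1-r^2/T^2)^{1/2}$ times this bound.*
2. *$u$ is even and nonincreasing in $|x|$, and $D\le u(0)\le D+r^2$.*
3. *$u(x)\le0$ for $|x|\ge r$; $u(x)\ge-r^2$ for $x^2\le T^2+2r^2$; and $u(x)\le-x^2/8$ for $|x|\ge4T$.*
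4. *$-2T|x|\le u(x)-u(0)\le-Tx^2/(4r)$ for $|x|\le r$.*

*Proof.* Let $S$ have distribution function $(t/r)^{d-1}$ on $[0,r]$. Independently, let $Z$ have the semicircle density $\sqrt{T^2-t^2}/(\pi N)$ on $[-T,T]$. Take $\mu$ to be $N$ times the law of $\operatorname{sgn}(Z)\sqrt{S^2+Z^2}$. Then
$$\mu'(x)=\frac1\pi\,\mathbb E\left[\mathbf 1_{\{S<|x|\}}\frac{|x|}{\sqrt{x^2-S^2}}\sqrt{(T^2-x^2+S^2)_+}\right].$$
On $\{S<|x|\}$ the last factor is at most $T$, and it is at least $\sqrt{T^2-r^2}$ if $|x|\le r$. Substituting $S=|x|\sin t$ and using $(d-1)I_{d-2}=dI_d$ gives property 1.

By symmetry, $\int\log|x-t|\,d\mu(t)=\mathbb EV(x^2-S^2)$, where $V(y)=(N/2)\,\mathbb E\log|y-Z^2|$. Also $V(z^2)=N\,\mathbb E\log|z-Z|$. Integrate the semicircle identity $N\,\mathbb E(z-Z)^{-1}=z-\sqrt{z^2-T^2}$ along the real and imaginary axes. This gives $V(y)=V(0)+y/2+V_0(y)$, where
$$V_0(y)=\begin{cases}\int_0^{\sqrt{-y}}\sqrt{T^2+t^2}\,dt,&y<0,\\[2pt] 0,&0\le y\le T^2,\\[2pt] -\int_T^{\sqrt y}\sqrt{t^2-T^2}\,dt,&y>T^2.\end{cases}$$
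With $u_0=V(0)-\mathbb ES^2/2$, we obtain $u(x)=\mathbb EV_0(x^2-S^2)$.

Property 2 follows because $V_0$ is nonincreasing and $T\,\mathbb ES=D$. Property 3 follows from the bounds $-(y-T^2)/2\le V_0(y)\le-(\sqrt y-T)^2/2$ for $y>T^2$.

For $|x|\le r$, the difference $u(0)-u(x)$ is the expected integral of $\sqrt{T^2+t^2}\in[T,2T]$ over the interval $[\sqrt{(S^2-x^2)_+},\,S]$. This interval has length at most $|x|$. Its length is at least $x^2/(2r)$ when $S\ge r/2$, an event of probability at least $1/2$. This proves property 4. ∎

We say that points $x_l\in[-2T,2T]$ *follow $\mu$* if
$$\sup_t\big|\#\{l:x_l\le t\}-\mu(-\infty,t]\big|\le C .$$

**Lemma B.2.** *For points that follow $\mu$, the function*
$$\Pi(x)=e^{-x^2/2-u_0}\prod_l\max(|x-x_l|,T^{-d})$$
*satisfies $|\log\Pi(x)-u(x)|\le C\log(T+|x|)$ for all real $x$.*

*Proof.* On $[-2T,2T]$, the function $t\mapsto\log\max(|x-t|,T^{-d})$ has supremum norm and total variation $O\{\log(T+|x|)\}$. By integration by parts, its sum over the points differs from its $\mu$-integral by that order. Removing the truncation changes the integral by at most $2T^{-d}\sup\mu'=O(1)$. ∎

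We also use $\Pi$ to bound derivatives. Suppose the points depend on $\theta$ and have bounded derivatives. Then, for fixed $q$, and for a product omitting at most one index,
$$\Big|\partial_\theta^q\,e^{-x^2/2-u_0}\prod_l\{x-x_l(\theta)\}\Big|\le T^C\Pi(x). \tag{B.1}$$
Indeed, Leibniz's rule gives $O(N^q)$ terms, each missing at most $q+1$ factors, and every factor in $\Pi$ is at least $T^{-d}$.

## Appendix C: Proof of Theorem 4.1

Choose $a<b/(2I_d)$ and $\eta>0$ so that, with $N=\lceil(1+\eta)(\log n)/\omega\rceil$, the limit of $D/(\log n)^\gamma$ is below $\kappa'$. Write $\delta=\delta_n$ and $m_1=m_0+\delta Q$. Then $\delta e^{D+o(D)}\to0$.

Under L(a), let $\mathcal K=\{k\in\mathbb Z:|k|\le N^2\}$. Under L(b), let $\mathcal K=\mathbb Z$ and assume $\epsilon=0$. This loses nothing, since adding independent angular noise cannot increase total variation distance.

### C.1. Interpolation at points with a common mean direction

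By Lemma B.1, there is a constant $R$ such that $|m_0'(x)|\ge2\pi\max\{1,\mu'(x)\}$ for $|x|\ge R$. Cut each side of $\{R+1\le|x|\le\sqrt{T^2+r^2}\}$ into consecutive half-open intervals of $\mu$-mass one, discarding the remainders. This produces $N'$ intervals, with $N-C\le N'\le N$.

Across each interval $m_0$ changes by at least $2\pi$. The $l$th interval therefore contains a point $x_l(0)$ with $m_0(x_l(0))=2\pi n_l$ for an integer $n_l$. For $|\theta|\le2\pi$, continue this point by
$$m_0(x_l(\theta))=\theta+2\pi n_l .$$
The continued points have the following properties.

- They move by at most one, stay in $|x|\ge R$, and have uniformly bounded derivatives of each order.
- They satisfy $x_l(\theta)^2\le T^2+2r^2$, since $|x|/|m_0'(x)|$ is bounded on $|x|\ge R$.
- They are at least $T^{-d}$ apart, since $|m_0'|\le CT^{d-1}$ on $[-2T,2T]$.
- They follow $\mu$, since they do so at $\theta=0$ and at most two of them cross any given location between $0$ and $\theta$.

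Define the weighted Lagrange functions
$$\ell_l(x;\theta)=e^{\{x_l(\theta)^2-x^2\}/2}\prod_{j\ne l}\frac{x-x_j(\theta)}{x_l(\theta)-x_j(\theta)}.$$
Then
$$G=\sum_lG(x_l(\theta))\,\ell_l(\cdot;\theta),\qquad G\in\mathcal E_{N'-1}. \tag{C.1}$$
By the separation of the points and Lemmas B.1 and B.2,
$$e^{-x_l^2/2-u_0}\prod_{j\ne l}|x_l-x_j|=T^d\,\Pi(x_l)\ge T^{-C}e^{-r^2}.$$
The $\theta$-derivatives of the logarithm of the left side are at most $T^C$ in modulus. Together with (B.1), this gives $|\partial_\theta^q\ell_l(x;\theta)|\le(T+|x|)^Ce^{u(x)+r^2}$. Hence, for each fixed $q$, uniformly in $l$ and $\theta$,
$$\|\partial_\theta^q\ell_l(\cdot;\theta)\|_2\le e^{D+o(D)}. \tag{C.2}$$

### C.2. The perturbation of the design

For $G\in\mathcal E_N$, put
$$\Lambda_k(G)=\int G\,(e^{ikm_1}-e^{ikm_0})\,dx=ik\int_0^\delta\!\!\int GQ\,e^{ik(m_0+tQ)}\,dx\,dt .$$
For each fixed $q$,
$$\sum_{k\in\mathcal K}(1+|k|)^q|\Lambda_k(G)|\le\delta T^C\|G\|_2. \tag{C.3}$$
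Under L(a), this follows directly from (A.1). Under L(b), we have $|m_0'+tQ'|\asymp(1+|x|)^{d-1}$ for $0\le t\le\delta$, so the reciprocal of $m_0'+tQ'$ has bounded derivatives of every order. Integrating by parts $q+3$ times and applying (A.1) proves (C.3).

Define the real functions
$$w_l(\theta)=\frac1{2\pi}\sum_{k\in\mathcal K}e^{-ik\theta}\Lambda_k\{\ell_l(\cdot;\theta)\}.$$
By (C.2) and (C.3), $|w_l^{(q)}|\le\delta e^{D+o(D)}$.

Fix a smooth $\chi$, compactly supported in $(-2\pi,2\pi)$, with $\sum_{j\in\mathbb Z}\chi(\theta+2\pi j)=1$. Set $\zeta(x)=0$ for $|x|<R$, and otherwise set
$$\zeta(x)=|m_0'(x)|\sum_{l:\ x\,x_l(0)>0}(\chi w_l)\big(m_0(x)-2\pi n_l\big).$$
This function is smooth and supported in $[-2T,2T]$, and at most two summands are nonzero at any point. Thus, for every fixed $q$,
$$\|\zeta^{(q)}\|_\infty\le\delta e^{D+o(D)}\to0. \tag{C.4}$$
For $G\in\mathcal E_{N'-1}$ and $k\in\mathcal K$, a change of variables and (C.1) give
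$$\begin{aligned}\int Ge^{ikm_0}\zeta\,dx&=\int\chi(\theta)e^{ik\theta}\sum_lw_l(\theta)G(x_l(\theta))\,d\theta\\&=\frac1{2\pi}\sum_{k'\in\mathcal K}\Lambda_{k'}(G)\int\chi(\theta)e^{i(k-k')\theta}\,d\theta=\Lambda_k(G).\end{aligned}$$
Consequently, $v_k=(1+\zeta)e^{ikm_0}-e^{ikm_1}$ satisfies
$$\int v_kH_j=0\qquad(j<N',\ k\in\mathcal K). \tag{C.5}$$

### C.3. The distance between the two laws

Let $p(\theta,w)$ be the density of one observation under $(m_1,f_0)$. Let $\tilde p$ be its unnormalized counterpart under $(m_0,(1+\zeta)f_0)$, and let $f_W$ be the density of $W$ under $f_0$.

We first show that $p(\theta,w)\ge cf_W(w)$. Under L(a), this holds because the density of $\epsilon$ is bounded below. Under L(b),
$$\frac{p(\theta,w)}{f_W(w)}=\sum_{x:\ m_1(x)\in\theta+2\pi\mathbb Z}\frac{g(x-\lambda w)}{|m_1'(x)|},$$
where $g$ is the $N(0,\lambda\sigma_u^2)$ density. Take an interval of sufficiently large fixed length centered at $\lambda w$. On it, $g(x-\lambda w)\ge c$ and $|m_1'(x)|\asymp(1+|w|)^{d-1}$. It contains at least $c(1+|w|)^{d-1}$ points of the sum, which proves the bound.

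The $k$th trigonometric moment of $\tilde p-p$ in $\theta$ is $\rho_kf_W(w)Av_k(w)$. Parseval's identity and Lemma 2.1 give
$$\Delta^2:=\iint\frac{(\tilde p-p)^2}{p}\le C\sum_k|\rho_k|^2\sum_je^{-\omega j}\Big|\int v_kH_j\Big|^2 .$$
Under L(a), we have $|\rho_k|\le Ce^{-c|k|}$ and $|\int v_kH_j|\le C(1+j)^C$. Under L(b), one integration by parts and (C.4) give $|\int v_kH_j|\le C(1+j)^C/(1+|k|)$. In either case, (C.5) yields
$$\Delta^2\le CN^Ce^{-\omega N}+Ce^{-cN^2}=o(1/n).$$

Let $Z_n=\int(1+\zeta)f_0$ and $f_n=(1+\zeta)f_0/Z_n$. By (C.4), $Z_n\to1$, and $f_n$ eventually belongs to every $\mathcal F(s,L)$. The chi-squared divergence of $\tilde p/Z_n$ from $p$ equals $\{\Delta^2-(Z_n-1)^2\}/Z_n^2=o(1/n)$. The total variation distance between the product laws therefore tends to zero. ∎

## Appendix D: Asymptotic properties of the local cosine estimator

The population criterion is
$$\mathcal C(p)=\operatorname{Re}\mathbb E\{e^{i\Theta}K_p(X)\}=\int e^{-x^2/h^2}\cos(m-p)\,\rho f_X\,dx .$$
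Since $h\to0$, eventually $|m-p|\le3\pi/2$ on $[-h,h]$. Equivalence of norms on polynomials gives
$$\mathcal C(m)-\mathcal C(p)\ge c\int_{-h}^h(m-p)^2\,dx\ge ch^{2d+1}\|m-p\|^2. \tag{D.1}$$

To bound the bias, let $t\ge T_0$. In the integral defining $\phi_{K_p}(t)$, replace $[-R_0,R_0]$ by the other three sides of the rectangle $|x|\le R_0$, $0\le y\le R_0/2$. For $z=x+iy$ in this rectangle, $|\operatorname{Im}p(z)|\le yT_0/4$, so
$$|e^{itz}K_p(z)|\le\exp(-yT_0/4-x^2T_0/R_0).$$
The same bound holds on the real axis. Hence $|\phi_{K_p}(t)|\le CR_0e^{-R_0T_0/8}$. The lower half-plane gives this bound for $t\le-T_0$.

We also have $|\phi_{K_p}(t)|\le\|K_p''\|_1/t^2\le C/(ht^2)$. Integrating the smaller of the two bounds gives
$$\sup_p|\mathbb E\hat{\mathcal C}(p)-\mathcal C(p)|\le\sup_p\int_{|t|>T_0}|\phi_{K_p}(t)|\,dt\le T_0^Ce^{-R_0T_0/16}. \tag{D.2}$$
Because $|\phi_{K_p}|\le C$ and $e^{\sigma_u^2T_0^2/2}=n^{1/4}$,
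$$\mathbb E\sup_p|\hat{\mathcal C}(p)-\mathbb E\hat{\mathcal C}(p)|\le CT_0n^{-1/4}.$$
This supremum exceeds $n^{-1/8}$ with probability at most $n^{-1/9}$. Outside that event, (D.1) and (D.2) imply
$$\|\hat m_{\rm LC}-m\|^2\le T_0^C\big(e^{-R_0T_0/16}+n^{-1/8}\big).$$
Since $R_0T_0\asymp(\log n)^\gamma$, Theorem 4.2(i) follows. ∎

## Appendix E: Asymptotic properties of the moment matching estimator

### E.1. Reduction to a stability bound

**Lemma E.1.** *Fix $a>b/(2I_d)$. Suppose $m,\tilde m\in\mathcal M$ and $f,\tilde f\in\mathcal F(0,L)$ satisfy $\|\tilde m-m\|\le2e^{-\sqrt N}$ and*
$$|\Psi_{jk}(m,f)-\Psi_{jk}(\tilde m,\tilde f)|\le3e^{-N^{0.9}}\qquad(j\le N,\ |k|\le N^{0.9}).$$
*Then $\|\tilde m-m\|\le e^{-D+CT}$ for large $N$, uniformly over such pairs.*

We first deduce Theorem 4.2(ii). With $N$ as in Section 3.2, (3) and Condition U give
$$\mathbb E\max_{j,k}|\hat\Psi_{jk}-\Psi_{jk}|\le\exp\{-(\log n)^{0.95}/3\}.$$
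Apply Markov's inequality and Theorem 4.2(i), recalling that $\gamma>1/2$. With probability at least $1-e^{-N^{0.9}}-n^{-1/9}$, this maximum is at most $e^{-N^{0.9}}$ and $\|\hat m_{\rm LC}-m\|\le e^{-\sqrt N}/2$.

On that event, the true pair satisfies (4) strictly, so some pair in the dense sequence satisfies it too. Lemma E.1 then gives $\|\hat m_{\rm MM}-m\|\le e^{-D+o(D)}$. The complementary event contributes $o(e^{-D})$ to the risk, as $\mathcal M$ is bounded. Letting $a\downarrow b/(2I_d)$ proves the theorem.

It remains to prove the lemma. Write $Q=\tilde m-m$ and $\delta=\|Q\|$, and assume $\delta>0$. Put $\psi=f/f_0$ and $\tilde\psi=\tilde f/f_0$.

### E.2. Choice of a regular angle

There is $\alpha\in(0,1)$, depending only on $\mathcal M$, for which we can find $x_*\in[0,1]$ such that, with $\theta_*=m(x_*)$,
$$|Q(x_*)|\ge\alpha\delta,\qquad |m'(x)|\ge\alpha\ \text{ whenever }\operatorname{dist}(m(x),\theta_*+2\pi\mathbb Z)\le\alpha. \tag{E.1}$$
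To see this, note that $\{|m'|<\alpha\}$ consists of at most $2d$ intervals in a fixed bounded set. The closed $\alpha$-neighborhood $B$ of its image under $m$ therefore has measure $O(\alpha)$. By a change of variables, the points of $[0,1]$ with $m(x)\in B+2\pi\mathbb Z$ and $|m'(x)|\ge\sqrt\alpha$ have measure $O(\sqrt\alpha)$. By Remez's inequality, those with $|m'(x)|<\sqrt\alpha$ or $|Q(x)|<\alpha\delta$ have measure tending to zero with $\alpha$, uniformly. Any remaining point can serve as $x_*$.

Call $m^{-1}(\theta+2\pi\mathbb Z)$ the fiber over $\theta$. At each point $y$ of the fiber over $\theta_*$, we have $|m^{(q)}(y)|\le C|m'(y)|$ for $q\ge2$. Hence, for a fixed $\varrho\in(0,1)$,
$$|m'(z)/m'(y)-1|\le1/2\qquad(z\in\mathbb C,\ |z-y|\le\varrho).$$
On this disc $m$ is one-to-one, and its image contains the disc of radius $\alpha\varrho/2$ about $m(y)$. Decrease $\varrho$ so that $x_*$ is the only fiber point within distance $\varrho$ of $x_*$.

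For a small fixed $\tau\in(0,\alpha/2)$, each $y$ thus extends to an analytic solution $y(\theta)$ of
$$m(y(\theta))=m(y)+\theta-\theta_*,\qquad \theta\in\mathbb C,\ |\theta-\theta_*|\le2\tau,$$
with $|y(\theta)-y|\le\varrho/4$. For real $\theta$ these points make up the whole fiber, because (E.1) lets us continue any fiber point back to $\theta_*$. Decreasing $\tau$ also ensures that $|Q(x_*(\theta))|\ge\alpha\delta/2$.

### E.3. A function vanishing on the central turns

Write $t=x-x_*$. As *moving nodes*, take the $y(\theta)$ with $|y-x_*|\le r$, together with the next fiber point on each side. There are $O(r^d)=O(D)$ of them. For real $|\theta-\theta_*|\le\tau$, they include all fiber points with $|t|\le r$.

Because $a>b/(2I_d)$, Lemma B.1 provides a constant $R$ such that the measure
$$d\mu_1(t)=(2\pi)^{-1}|m'(x_*+t)|\,\mathbf 1_{\{R\le|t|\le r\}}\,dt$$
satisfies $\mu_1\le\mu$. The counting function of the moving nodes is within $O(1)$ of the distribution function of $\mu_1$.

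Place *fixed nodes* where the distribution function of $\mu-\mu_1$ first reaches each positive integer. Delete those with $|t|\le1$, and boundedly many others, so that there are at most $N$ nodes in all. Denote all the nodes by $x_l(\theta)$. The points $x_l(\theta)-x_*$ follow $\mu$.

Define
$$G(x,\theta)=e^{-x^2/2-u_0-u(0)}\prod_l\{x-x_l(\theta)\},$$
which belongs to $\mathcal E_N$ as a function of $x$. We have $|x^2-t^2|/2\le|t|+1$. Lemma B.2 and (B.1) therefore give, for real $|\theta-\theta_*|\le\tau$ and $q\le2$,
$$|\partial_\theta^qG(x,\theta)|\le(T+|t|)^C\exp\{u(t)-u(0)+|t|\}. \tag{E.2}$$
For complex $|\theta-\theta_*|\le2\tau$, each moving factor is at most $2T^d\max(|x-y|,T^{-d})$ in modulus. Hence $\|G(\cdot,\theta)\|_2\le e^{CD\log T}$ on that disc.

Choose a Gevrey cutoff $\chi\ge0$ supported in $[-\tau,\tau]$, with $\chi(0)>0$ and $\|\chi^{(q)}\|_\infty\le C^{q+1}(q!)^{9/8}$ for all $q$. Extend
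$$F(x,\theta)=\chi(\theta-\theta_*)G(x,\theta)$$
to be $2\pi$-periodic in $\theta$, and write $F=\sum_kF_k(x)e^{ik\theta}$ with $F_k\in\mathcal E_N$.

Cauchy's estimates and Leibniz's rule give $\|\partial_\theta^qF(\cdot,\theta)\|_2\le e^{CD\log T}C^q(q!)^{9/8}$, with $C$ independent of $q$. Integrating by parts and optimizing over $q$ yields
$$\|F_k\|_2\le\exp(CD\log T-c|k|^{8/9}).$$
Note that $D\log T=o(N^{0.8})$. Use the moment hypothesis of the lemma for $|k|\le N^{0.9}$, and use (A.1) for the remaining $k$. This gives
$$\Big|\int F(x,m(x))\psi(x)\,dx-\int F(x,\tilde m(x))\tilde\psi(x)\,dx\Big|\le e^{-D}. \tag{E.3}$$

### E.4. Completion of the proof of Lemma E.1

By (E.2) and Lemma B.1, the region $|t|>r$ contributes at most $e^{-D+CT}$ to either integral in (E.3). On $|t|\le r$, we have $F(x,m(x))=0$ and $|\partial_\theta^2F|\le T^C$. Taylor's formula gives
$$\Big|\int_{|t|\le r}Q(x)\,\partial_\theta F(x,m(x))\,\tilde\psi(x)\,dx\Big|\le T^C\delta^2+e^{-D+CT}. \tag{E.4}$$

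The integrand vanishes unless $x=y(\theta)$ for a moving node and some $|\theta-\theta_*|\le\tau$. At such a point $G(x,\theta)=0$, so $\partial_\theta F=\chi\,\partial_\theta G$.

If $y\ne x_*$, then $|t|\ge\varrho/2$. By (E.2) and property 4 of Lemma B.1, these arcs together contribute at most $\delta T^Ce^{-cT/r}$.

On the remaining arc $x=x_*(\theta)$,
$$\partial_\theta G(x,\theta)=-\frac{e^{-x^2/2-u_0-u(0)}}{m'(x)}\prod_{\text{other nodes}}\{x-x_l(\theta)\}.$$
Every other node is at distance at least $\varrho/2$ from $x$, so this expression has constant sign along the arc. By Lemma B.2 and property 4 of Lemma B.1, its modulus is at least $T^{-C}e^{-2T|t|}$.

On the same arc, $Q$ has constant sign, $|Q|\ge\alpha\delta/2$, and $\tilde\psi\ge1-L$. The arc contains $\{|t|\le1/T\}$, where $\chi\ge c$. Its contribution therefore has modulus at least $\delta T^{-C}$, and (E.4) becomes
$$\delta T^{-C}\le T^C\delta\,(\delta+e^{-cT/r})+e^{-D+CT}.$$
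Both $\delta\le2e^{-\sqrt N}$ and $e^{-cT/r}$ decay faster than every power of $T$. The first term on the right can thus be absorbed on the left, which gives $\delta\le e^{-D+CT}$. ∎
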